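# LOCAL SMOOTHING BY A TRANSLATION-INVARIANT WAVELET PENALTY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fan, Hall, Martin and Patil argued that a wavelet density estimator cannot follow changes of curvature in a smooth curve unless its primary resolution varies with location. We show that one global threshold and a fixed primary resolution suffice, if the penalized criterion that defines soft thresholding is averaged over shifts and dilations before it is minimized. Let the wavelet have order $r$. Let the density $f$ be compactly supported, with $f^{(r)}$ having modulus of continuity $o(|\log t|^{-r})$ on each of finitely many pieces, and let the threshold be a large multiple of $(n^{-1}\log n)^{1/2}$. We prove that $n^{2r/(2r+1)}$ times the mean squared error converges in $L^1$, as a function of location, to a constant multiple of $f^{2r/(2r+1)}|f^{(r)}|^{2/(2r+1)}$. This is the form of the error of an $r$'th order kernel estimator with the asymptotically ideal local bandwidth. There is no logarithmic factor, and integrated squared bias is negligible. If the wavelet is, up to sign, the $r$'th derivative of a nonnegative function, then $f^{(r-1)}$ need only be bounded and piecewise monotone, and the threshold may be polynomially larger. For the Haar wavelet the limit law is Chernoff's, and the constant is smaller than that of ideal shrinkage in the Haar basis.

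**KEY WORDS AND PHRASES.** Analysis lasso, Chernoff's distribution, cycle spinning, density estimation, local smoothing, thresholding, wavelets.

**AMS SUBJECT CLASSIFICATION.** Primary 62G07, Secondary 62G20.

**SHORT TITLE.** Wavelet penalties.

## 1. Introduction

A curve estimator has two local tasks. It should isolate jumps and other irregular features. Between them, it should smooth more where the curve is nearly polynomial and less where it bends. Fan, Hall, Martin and Patil (1993) argued that wavelet thresholding performs the first task but not the second. A global threshold that suppresses the noise has order at least $(n^{-1}\log n)^{1/2}$, whereas the coefficients that register curvature at the critical resolution have order $n^{-1/2}$. They concluded that the primary resolution would have to vary with location, and turned instead to kernel estimators with cross-validated bandwidth functions.

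We show that a wavelet estimator with a single threshold can perform both tasks. Soft thresholding minimizes a penalized least squares criterion, which depends on the position and spacing of the wavelet grid. Averaging the *minimizers* over grids is the cycle spinning of Coifman and Donoho (1995). We study the estimator obtained by averaging the *criteria*, and determine its local error to first order.

The mechanism is related to a remark of Fan et al., that neighbouring coefficients of a smooth function are nearly equal. We need only that their signs agree. Where the wavelet transform has one sign, the integral of its absolute value over location is a linear functional. Since the wavelet integrates to zero, this functional involves only the edges of the region. In the interior the penalty therefore shrinks nothing, and acts only when noise would reverse a sign. It behaves as a one-sided constraint, and least squares under that constraint selects its own local resolution.

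Penalties of this type are well known in signal processing, as analysis priors (Elad, Milanfar and Rubinstein 2007) and in connection with cycle spinning (Kamilov, Bostan and Unser 2012, 2014; Parhi and Unser 2023). Vaiter et al. (2013) studied their stability at sparse signals, and noted that the Haar penalty is a sum of total variations of filtered signals. We know of no earlier formula for their statistical risk at a smooth curve. The logarithmic factor in thresholding rates can be removed by other means, such as empirical level-dependent thresholds (Donoho and Johnstone 1995) or blocks (Hall, Kerkyacharian and Picard 1998; Cai 1999). Our aim is an exact local formula, obtained without such devices.

The closest precedent is the finding of Mammen and van de Geer (1997) that a suitably tuned total variation penalty acts locally like a monotonicity constraint. For local limits under shape constraints see Prakasa Rao (1969) and Groeneboom, Jongbloed and Wellner (2001). Such results rest on characterizations of the estimator as a spline, which we do not have here. We bound the error by constructing dual variables, in the manner of Oymak and Hassibi (2016) and Guntuboyina et al. (2020). To obtain exact constants we take those variables from a stationary problem posed on the probability space, an idea borrowed from stochastic homogenization (Papanicolaou and Varadhan 1981).

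Section 2 defines the estimator and compares it with thresholding. Section 3 states the main theorem, Section 4 gives numerical constants, and Section 5 contains the proofs.

## 2. Wavelet penalties and thresholding

**2.1. Introduction and summary.** Subsection 2.2 defines the estimator. Subsection 2.3 gives a finite-sample bound whose leading terms involve the threshold only on intervals where the wavelet transform changes sign. Subsection 2.4 shows that cycle-spun soft thresholding has no such property.

**2.2. Definition of the estimator.** Let $X_1,\dots,X_n$, $n\ge3$, be a random sample from a density $f$. Throughout, $f$ vanishes outside $[0,1]$ and is bounded by a given constant $B>1$. We write $\|\cdot\|$ for $L^2$ norms, and put
$$\gamma=2/(2r+1),\qquad \rho=n^{-2r/(2r+1)} .$$

Let $\psi$ be a bounded real function supported in $[-b,b]$, with $\|\psi\|=1$. We assume that it has order $r\ge1$:
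$$\int x^k\psi(x)\,dx=0\quad(0\le k<r),\qquad \kappa=\frac1{r!}\int x^r\psi(x)\,dx>0 .$$
Then $\psi=(-1)^r\theta^{(r)}$, where $\theta$ is continuous, is supported in $[-b,b]$, and has integral $\kappa$. We call $\psi$ *positive* if $\theta\ge0$. Up to sign, the Haar wavelet and the $r$'th derivatives of B-splines of degree at least $r$ are positive. Positivity is assumed only where stated, so Daubechies wavelets are allowed.

For resolution $p>0$ and location $x$, define
$$\psi_{px}(y)=p^{1/2}\psi\{p(y-x)\},\qquad Tg(p,x)=\int g\,\psi_{px},\qquad d\nu=c_\psi^{-1}\,dp\,dx,$$
where $c_\psi=\int_0^\infty|\widehat\psi(u)|^2u^{-1}du$ and $\widehat\psi$ is the Fourier transform. By Calderón's identity, $T$ is an isometry from $L^2(\mathbb R)$ into $L^2(\nu)$; see Daubechies (1992, Chapter 2). Its adjoint $T^*s=\int s\,\psi_{px}\,d\nu$ is therefore a contraction.

Let $\Psi$ be the autocorrelation of $\psi$, and put $K(x)=c_\psi^{-1}\int_0^1\Psi(px)\,dp$ and $K_P(x)=PK(Px)$. Since $\Psi$ is even and has integral zero, $K$ is even, continuous and compactly supported. Moreover $K(0)>0$, $\int K=1$, and
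$$K_P*g=T^*(1_{p\le P}\,Tg),\qquad \widehat K(u)=c_\psi^{-1}\int_{|u|}^\infty|\widehat\psi(v)|^2v^{-1}dv. \tag{2.1}$$

Take a finest resolution $q$ with $n/(2\log n)\le q\le n/\log n$. The unthresholded wavelet estimator is $\tilde f=n^{-1}\sum_iK_q(\cdot-X_i)$. Given a threshold $\delta$, our estimator is
$$\hat f=\mathop{\rm argmin}_{g\in L^2(\mathbb R)}\Big\{\tfrac12\|g-\tilde f\|^2+\delta\int_{1<p\le q}|Tg|\,d\nu\Big\}. \tag{2.2}$$
The penalty is convex and lower semicontinuous, so $\hat f$ exists, is unique, and is a Lipschitz function of $\tilde f$.

Put $\mathrm{clip}_\tau y=\max\{-\tau,\min(y,\tau)\}$, $\mathrm{soft}_\tau y=y-\mathrm{clip}_\tau y$ and $\hat\beta(p,x)=n^{-1}\sum_i\psi_{px}(X_i)$. The cycle-spun soft thresholding estimator is
$$\check f=n^{-1}\sum_iK(\cdot-X_i)+T^*\big(1_{1<p\le q}\,\mathrm{soft}_\delta\hat\beta\big). \tag{2.3}$$

To relate the two, suppose that $\psi$ comes from an orthonormal multiresolution analysis, so that $c_\psi=\log2$, and that $q$ is a power of 2. Take primary resolution $2^v$, with $v$ uniform on $[0,1)$, shift the grid uniformly, and use $\log_2q$ levels. On each grid, soft thresholding minimizes half the squared distance to the empirical wavelet series plus $\delta$ times the sum of the absolute detail coefficients. The average of the minimizers is (2.3). The average of the criteria is, up to an additive constant, the criterion in (2.2).

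**2.3. A bound for mean integrated squared error.** Let $I\subset(0,1)$ be an open interval, and put
$$D_I=\{(p,x):1<p\le q,\ [x-b/p,\,x+b/p]\subset I\}.$$
Suppose that the $r$'th distributional derivative of $f$ on $I$ is a finite signed measure $\mu$, and put $V_I=|\mu|(I)$. Whenever $[x-b/p,x+b/p]\subset I$,
$$Tf(p,x)=p^{1/2-r}\int\theta\{p(y-x)\}\,\mu(dy). \tag{2.4}$$
We call such an interval *coherent* if the coefficients (2.4) do not take both signs. Each of the following is sufficient:

- **(C1)** $\psi$ is positive, and $f^{(r-1)}$ is bounded and monotone on $I$.
- **(C2)** $f^{(r)}$ is continuous on $I$, and $|f^{(r)}-a|\le|a|\kappa/\|\theta\|_1$ there for some constant $a$.

**THEOREM 1.** *There are constants $C_0\ge2$ and $C$, depending only on $\psi$ and $B$, with the following property. Let $\delta\ge C_0(n^{-1}\log n)^{1/2}$. Divide $(0,1)$ into any $N$ intervals, and let $\mathcal I_0$ be any collection of coherent intervals among them. Then*
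$$E\|\hat f-f\|^2\le C\Big\{\rho\sum_{I\in\mathcal I_0}|I|^{1-\gamma}V_I^\gamma+\sum_{I\notin\mathcal I_0}\int_{D_I}\min(\delta^2,\delta|Tf|)\,d\nu+N\delta^2\log n+\|f-K_q*f\|^2\Big\}.$$

The estimator does not use the partition, so the bound may be minimized over it. Taking $N=1$ and $\mathcal I_0$ empty shows that $\hat f$ copes with irregular curves. Suppose that $\int|Tf(p,x)|\,dx=O(p^{-\alpha-1/2})$ with $\alpha>1/2$, as holds on balls of the Besov space $B^\alpha_{1,\infty}(\mathbb R)$ when $1/2<\alpha<r$. Splitting the integral at $p=\delta^{-2/(2\alpha+1)}$ bounds it by $O(\delta^{4\alpha/(2\alpha+1)})$. Also, since $|Tf|\le Cp^{-1/2}$,
$$\|f-K_q*f\|^2\le\int_{p>q}(Tf)^2\,d\nu\le C\int_{p>q}p^{-1/2}|Tf|\,d\nu, \tag{2.5}$$
which is $O(q^{-\alpha})$. At the smallest permitted threshold we thus obtain the usual thresholding rate $(n^{-1}\log n)^{2\alpha/(2\alpha+1)}$; compare Donoho et al. (1996).

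**2.4. Comparison with cycle spinning.** For asymptotic results we assume that
$$\delta\ge C_0(n^{-1}\log n)^{1/2},\qquad \delta^2\log n=o(\rho). \tag{2.6}$$
Let $\mathcal F(N,V)$ be the class of densities for which $(0,1)$ can be divided into at most $N$ coherent intervals with $\sum V_I\le V$.

**THEOREM 2.** *Assume (2.6), and fix $N\ge1$ and $V>0$. There are constants $c,C>0$ such that, for large $n$:*

*(a)* $\sup_{\mathcal F(N,V)}E\|\hat f-f\|^2\le C\,n^{-2r/(2r+1)}$;

*(b)* $\sup_{\mathcal F(N,V)}E\|\check f-f\|^2\ge c\,\delta^{4r/(2r+1)}$;

*(c) if $\psi$ has bounded variation, the supremum of $E\|\hat f-f\|^2$ over densities with $|f^{(r)}|\le V$ on $(0,1)$ is at least $c\,\delta^{4r/(2r+1)}$.*

By (C2), $\mathcal F(N,V)$ contains all densities in a small $C^r$ neighbourhood of a fixed positive density. The rate in (a) is therefore minimax, by the usual hypercube argument (Bretagnolle and Huber 1979). By (b), averaging the minimizers loses at least a factor $(\log n)^{2r/(2r+1)}$ on the same class. Part (c) shows that the gain in (a) really comes from the signs.

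## 3. Local adaptation

An $r$'th order kernel estimator has asymptotic mean squared error $c_1f(x)/(nh)+c_2h^{2r}f^{(r)}(x)^2$. The infimum of this over $h$ is a constant multiple of $\rho\,\Lambda(x)$, where
$$\Lambda(x)=f(x)^{2r/(2r+1)}\,|f^{(r)}(x)|^{2/(2r+1)} .$$
This is the target of the local bandwidth selection of Fan et al. We shall show that $\hat f$ has error of the same form, and we first define the constant.

Let $W$ be a two-sided Brownian motion, and let $H$ be the Hilbert space of square-integrable functionals of its increments. For $A\in H$, write $A(x)$ for the same functional evaluated at $W(x+\cdot)-W(x)$. This stationary process has a measurable version with locally square-integrable paths. Put
$$\mathcal C=\{A\in H:\ TA(p,0)+\kappa p^{-r-1/2}\ge0\ \text{ a.s., for every }p>0\}. \tag{3.1}$$
Thus $A\in\mathcal C$ when the wavelet transform of $A(x)+x^r/r!$ is nonnegative. The set $\mathcal C$ is closed and convex, and contains 0. Let $U_L$ be the projection onto $\mathcal C$ of the smoothed noise $\xi_L=\int K_L\,dW$.

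**PROPOSITION.** *As $L\to\infty$, $U_L$ converges in $H$ to a limit $U$, with $EU=0$ and $0<EU^2<\infty$. For positive wavelets, $U$ depends only on $r$. If in addition $r=1$, then $U$ is distributed as $4^{1/3}\mathbb Z$, where $\mathbb Z=\mathop{\rm argmax}_t\{W(t)-t^2\}$ has Chernoff's distribution.*

Put $\Gamma=EU^2$. We assume that $(0,1)$ is divided into finitely many fixed intervals, called pieces, and that one of the following holds.

- **(A)** On each piece $f$ has $r$ continuous derivatives, and $f^{(r)}$ has modulus of continuity $\omega(t)=o(|\log t|^{-r})$ as $t\to0$. In addition, $\delta=O\{(n^{-1}\log n)^{1/2}\}$.
- **(B)** The wavelet is positive, and on each piece the distributional derivative $f^{(r-1)}$ is a bounded monotone function.

In both cases $f$ may jump between pieces. Under (B), $f^{(r)}$ denotes the almost everywhere derivative of $f^{(r-1)}$, and $f^{(r-1)}$ may have infinitely many jumps or a singular part.

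**THEOREM 3.** *Assume (2.6), and either (A) or (B). Then, as $n\to\infty$,*
$$\int\big|\,n^{2r/(2r+1)}E\{\hat f(x)-f(x)\}^2-\Gamma\Lambda(x)\big|\,dx\to0 \tag{3.2}$$
*and*
$$n^{2r/(2r+1)}\int(E\hat f-f)^2\to0. \tag{3.3}$$
*More precisely, if $d_2$ denotes the $L^2$ Wasserstein distance between the laws of two random variables, then*
$$\int d_2^2\Big[n^{r/(2r+1)}\{\hat f(x)-f(x)\},\ \mathrm{sgn}\{f^{(r)}(x)\}\,\Lambda(x)^{1/2}\,U\Big]dx\to0. \tag{3.4}$$

Thus, on every subinterval, mean integrated squared error responds to $f$ and $f^{(r)}$ as it would under an ideal local bandwidth. The threshold does not appear in the limit. Under (B) it may range from the universal order up to $o\{n^{-r/(2r+1)}(\log n)^{-1/2}\}$.

Fan et al. observed that the error of pure thresholding is, to first order, all bias. By (3.3), the error of $\hat f$ is all variance. This statement concerns a fixed density, so it is consistent with the worst-case bias–variance bounds of Derumigny and Schmidt-Hieber (2023).

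The theorem has two limitations. Convergence is in mean over location, and is not asserted at each individual $x$. Also, the benchmark is of order $r$, and if $f$ has further derivatives then methods of higher order converge faster.

## 4. Numerical constants

Take the Haar wavelet, for which $r=1$ and $\kappa=1/4$. Groeneboom and Wellner (2001) computed $E\mathbb Z^2\approx0.26356$. Hence, under (2.6), every bounded density on $[0,1]$ with finitely many monotone pieces satisfies
$$n^{2/3}E\|\hat f-f\|^2\to\Gamma\int|ff'|^{2/3},\qquad \Gamma=4^{2/3}E\mathbb Z^2\approx0.664 .$$
The law in (3.4) is the limit law of the Grenander estimator (Prakasa Rao 1969), although $\hat f$ is not told where $f$ increases or decreases.

We may compare this with the ideal wavelet procedures discussed by Fan et al., each of which uses knowledge of $f$. For smooth $f$, a Haar coefficient has approximate mean $\beta=\kappa f'p^{-3/2}$ and variance $v=f/n$. Ideal shrinkage incurs error $\beta^2v/(\beta^2+v)$, and ideal inclusion or exclusion incurs $\min(\beta^2,v)$. Averaging these errors over grids amounts to integrating them against $\nu$. A linear Haar estimator with local primary resolution $p$ has locally averaged error $vp+f'^2/(12p^2)$, to be minimized over $p$. The resulting coefficients of $n^{-2/3}|ff'|^{2/3}$ are as follows.

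| Procedure | Constant | Value |
|---|---|---|
| Ideal inclusion or exclusion | $\frac32\,16^{-1/3}/\log2$ | 0.859 |
| Ideal local primary resolution | $(3/4)^{2/3}$ | 0.825 |
| Ideal shrinkage | $\frac{2\pi}{3\sqrt3}\,16^{-1/3}/\log2$ | 0.692 |
| The estimator (2.2) | $4^{2/3}E\mathbb Z^2$ | 0.664 |

The last entry can be the smallest because $\hat f$ does not act on one coefficient at a time. These are asymptotic values. We have not studied finite-sample performance or the discretization of (2.2).

## 5. Proofs

Let $Z$ be the empirical measure minus its expectation, and put $z=\hat\beta-Tf$. The letters $c$ and $C$ denote positive constants not depending on $n$.

### 5.1. Proof of Theorem 1

*Step (i). A duality bound.* Divide $(0,1)$ into $N$ intervals. Let $g\in L^2$ vanish outside $[0,1]$. On each $D_I$ choose a function
$$s=d+t,\quad\text{where } d=d_I(p) \text{ does not depend on } x,\quad |d|\le\delta,\quad |s|\le\delta .$$
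Both $g$ and $t$ may depend on the data, on $f$, and on auxiliary random variables. Define
$$\mathrm{cost}(I)=E\big\|T^*\{1_{D_I}(z-t)\}-(g-f)1_I\big\|^2+E\int_{D_I}(\delta|Tg|-s\,Tg)\,d\nu .$$

**LEMMA 1.** *If $\delta\ge n^{-1/2}$, then*
$$E\|\hat f-g\|^2\le2\sum_I\mathrm{cost}(I)+C\big(N\delta^2\log n+\|f-K_q*f\|^2\big).$$

*Proof.* Let $\mathcal E$ be the set of $(p,x)$ with $1<p\le q$ for which $[x-b/p,x+b/p]$ contains an endpoint of one of the intervals. Then $\nu(\mathcal E)\le CN\log n$. Put $s=\delta\,\mathrm{sgn}\,Tg$ on $\mathcal E$, and extend $s$ and $d$ by zero wherever they are not yet defined. For $1<p\le q$, both $z$ and $Tg$ vanish outside $\mathcal E\cup\bigcup D_I$.

Let $Q$ be the criterion in (2.2), and put $Q_0(v)=\frac12\|v-\tilde f\|^2+\langle T^*s,v\rangle$. Then $Q_0\le Q$. By strong convexity,
$$\tfrac12\|g-\hat f\|^2\le Q(g)-Q(\hat f)\le\{Q(g)-Q_0(g)\}+\{Q_0(g)-\min Q_0\}.$$
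That is,
$$\|\hat f-g\|^2\le2\sum_I\int_{D_I}(\delta|Tg|-s\,Tg)\,d\nu+\|\tilde f-g-T^*s\|^2. \tag{5.1}$$
Now
$$\begin{aligned}\tilde f-g-T^*s={}&\sum_I\big[T^*\{1_{D_I}(z-t)\}-(g-f)1_I\big]\\&+(K_q*f-f)+K*Z+T^*\{1_{\mathcal E}(z-s)\}-T^*d .\end{aligned}$$
The terms in square brackets have disjoint supports. We have $E\|K*Z\|^2\le C/n$. Since $Ez^2\le B/n$, the term involving $\mathcal E$ has expected squared norm at most $CN\delta^2\log n$.

Finally, write $T^*d=c_\psi^{-1}\int_1^qw_p\,dp$, where $w_p(y)=\int d(p,x)\psi_{px}(y)\,dx$. The step function $d(p,\cdot)$ has at most $2N$ jumps. Because $\int\psi=0$, $w_p$ vanishes except within $b/p$ of a jump. Hence $\|w_p\|_\infty\le C\delta p^{-1/2}$ and $\|w_p\|_1\le CN\delta p^{-3/2}$, and
$$\|T^*d\|^2\le C\int_1^q\|w_p\|_1\int_1^p\|w_{p'}\|_\infty\,dp'\,dp\le CN\delta^2\log n .$$
The lemma follows from (5.1). ∎

*Step (ii). Bounds for the noise.* The variable $\psi_{px}(X_1)$ has variance at most $B$ and is bounded by $Cp^{1/2}$. For $p\le q$, Bernstein's inequality gives
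$$\Pr(n^{1/2}|z|>y)\le2\exp\big[-c\min\{y^2,\ y(\log n)^{1/2}\}\big].$$
Integrating this, and taking $C_0$ large, we obtain
$$E(\mathrm{soft}_\tau z)^2\le Cn^{-1}\exp(-cn^{1/2}\tau)\quad(\tau\ge0),\qquad E(\mathrm{soft}_{\delta/2}z)^2\le Cn^{-3}. \tag{5.2}$$

For $P>0$ put $\tau_P(p)=\min\{\delta/2,\ n^{-1/2}(p/P)^{1/4}\}$. Suppose that, for all $p$,
$$E\int 1_{D_I}|Tg(p,x)|\,dx\le\|\theta\|_1V_I\,p^{-r-1/2}. \tag{5.3}$$
By (2.4) this holds when $g=f$ on $I$. For $L\ge1$, (5.2) and (5.3) give
$$E\int_{D_I\cap\{p>LP\}}\big\{(\mathrm{soft}_{\tau_P}z)^2+2\tau_P|Tg|\big\}d\nu\le CL^{-1/4}\Big(\frac{|I|P}{n}+\frac{V_IP^{1/2-r}}{n^{1/2}}\Big)+\frac{C|I|}{n^2}. \tag{5.4}$$
Here we used that the integrals of $\exp(-cu^{1/4})$ and $u^{-r-1/4}$ over $u>L$ are at most $CL^{-1/4}$.

*Step (iii). Two choices of $s$.* Let $g=f$ on $I$. For any $I$ we may take $d=0$, with $t=\delta\,\mathrm{sgn}\,Tf$ where $|Tf|>\delta$ and $t=\mathrm{clip}_\delta z$ elsewhere. Since $T^*$ is a contraction, (5.2) gives
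$$\mathrm{cost}(I)\le C\int_{D_I}\min(\delta^2,\delta|Tf|)\,d\nu+C|I|n^{-2}. \tag{5.5}$$

Now let $I$ be coherent, with sign $e=\pm1$ and $V_I>0$. Put
$$P=(nV_I^2/|I|^2)^{1/(2r+1)},\qquad \tau=\tau_P1_{p>P},\qquad d=e(\delta-\tau),\qquad t=\mathrm{clip}_\tau z .$$
Then $|s|\le\delta$, $z-t=\mathrm{soft}_\tau z$, and $\delta|Tf|-s\,Tf\le2\tau|Tf|$. Resolutions $p\le P$ contribute at most $C|I|P/n$. Using (5.4) with $L=1$ for the others, we find
$$\mathrm{cost}(I)\le C\rho\,|I|^{1-\gamma}V_I^\gamma+C|I|n^{-2}. \tag{5.6}$$
If $V_I=0$, then (5.6) follows from (5.5). Lemma 1 now proves Theorem 1. ∎

### 5.2. Proof of Theorem 2

(a) Suppose that there are $N$ intervals and that $\sum V_I\le V$. Use (2.4) inside the intervals and $|Tf|\le Cp^{-1/2}$ near their endpoints. This gives $\int|Tf|\,dx\le C(N+V)p^{-3/2}$ for $p>1$, so that by (2.5),
$$\|f-K_q*f\|^2\le C(N+V)/q. \tag{5.7}$$
By Hölder's inequality, $\sum|I|^{1-\gamma}V_I^\gamma\le V^\gamma$. Now apply Theorem 1.

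For (b) and (c), fix a smooth nonzero function $\chi$, symmetric about $\frac12$ and compactly supported in $(0,1)$. Put
$$\phi(x)=\chi(x)\sin\{\Omega(x-\tfrac12)\},\qquad \lambda=c_1\Omega^{-r},$$
where $c_1$ is small and $\Omega\to\infty$. Then $\int\phi=0$ and $\|\phi\|^2\to\|\chi\|^2/2$. The Fourier transform of $\phi$ concentrates within $O(1)$ of $\pm\Omega$. Hence, by (2.1),
$$\int_{p\le P}(T\phi)^2d\nu=\{\widehat K(u)+o(1)\}\|\phi\|^2\quad\text{if }\Omega/P\to u\in[0,\infty], \tag{5.8}$$
where $\widehat K(\infty)=0$.

(b) On $[0,1]$ let $f_\pm=1+a\{x^r-(r+1)^{-1}\}\pm\lambda\phi$. If $a>0$ and then $c_1$ are chosen small, (C2) shows that $f_\pm\in\mathcal F(1,V)$. For a suitable $P=C\delta^{-\gamma}$ we have $|Tf_\pm|\le\delta/2$ on $D_{(0,1)}\cap\{p>P\}$. Take $\Omega=uP$, with $u$ fixed and $\widehat K(u)<1/4$. Then $\lambda^2\asymp P\delta^2\asymp\delta^{4r/(2r+1)}$.

Let $g_\pm=K*f_\pm+T^*(1_{1<p\le q}\,\mathrm{soft}_\delta Tf_\pm)$. For large $n$, the two sets of thresholded coefficients agree when $p>P$: they vanish on $D_{(0,1)}$, and elsewhere $T\phi=0$. Since soft thresholding is a contraction, (5.8) gives
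$$\|g_+-g_-\|\le\lambda\|\phi\|=\tfrac12\|f_+-f_-\| .$$
So $\|g_\pm-f_\pm\|\ge\lambda\|\phi\|/2$ for one of the two signs. When sampling from $f_\pm$, (5.2) gives $E\|\check f-g_\pm\|^2\le C(P+\log n)/n=o(\lambda^2)$. This proves (b).

(c) Take $\Omega=\delta^{-\gamma}$, $g=1_{[0,1]}$ and $f=g+\lambda\phi$. A direct bound and an integration by parts give
$$|T\phi|\le C\min(p^{-1/2},\,p^{1/2}/\Omega)\le C\Omega^{-1/2}.$$
Thus, for small $c_1$, $|\lambda T\phi|\le\delta/2$ and $|f^{(r)}|\le V$ on $(0,1)$.

Apply Lemma 1 with $N=1$, $d=0$ and $t=\mathrm{clip}_\delta\hat\beta$. On $D=D_{(0,1)}$ we have $Tg=0$ and $z-t=\mathrm{soft}_\delta\hat\beta-\lambda T\phi$. The cost is therefore at most $Cn^{-2}+2\lambda^2\int_{D^c}(T\phi)^2d\nu$. On $D^c$, $T\phi$ vanishes unless $p\le C$ or $p>q$, so this integral tends to zero by (5.8). Hence $E\|\hat f-g\|^2=o(\lambda^2)$, whereas $\|f-g\|^2\asymp\lambda^2\asymp\delta^{4r/(2r+1)}$. ∎

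### 5.3. Proof of the Proposition

In this subsection, norms and inner products are those of $H$. Write $T_pA=TA(p,0)$. The operator $T_p$ has norm at most $Cp^{-1/2}$ and depends continuously on $p$. By stationarity and continuity, if $A\in\mathcal C$ then, almost surely, $TA(p,x)+\kappa p^{-r-1/2}\ge0$ for all $(p,x)$.

Letting $p\to\infty$ in the distributional form of (2.4) shows that every $A\in\mathcal C$ satisfies $A^{(r)}\ge-1$, in the sense of distributions. For positive wavelets the converse also holds.

*Step (i). Convergence.* Put $\zeta_p=\int\psi_{p0}\,dW$, a standard normal variable. Then $\xi_{L'}-\xi_L=c_\psi^{-1}\int_L^{L'}T_p^*\zeta_p\,dp$. If $A\in\mathcal C$, then $T_pA$ has mean zero and is at least $-\kappa p^{-r-1/2}$. Therefore $E|T_pA|\le2\kappa p^{-r-1/2}$. Splitting $\zeta_p$ at level $p^{1/4}$ gives, for $p\ge1$,
$$E|\zeta_pT_pA|\le2\kappa p^{-r-1/4}+C\exp(-p^{1/2}/4)\,\|A\| .$$
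Hence
$$|\langle\xi_{L'}-\xi_L,A\rangle|\le CL^{-1/4}(1+\|A\|)\qquad(A\in\mathcal C,\ L'\ge L\ge1). \tag{5.9}$$
By a standard property of projections onto convex sets,
$$\|U_{L'}-U_L\|^2\le\langle\xi_{L'}-\xi_L,\,U_{L'}-U_L\rangle\le CL^{-1/4}(2+\|U_L\|+\|U_{L'}\|).$$
Taking $L=1$ shows that the family is bounded, and it is then Cauchy. Since $\mathcal C$ is invariant under addition of constants, $EU_L=E\xi_L=0$.

*Step (ii). Properties of the limit.* By (5.9), $\ell(A)=\lim_L\langle\xi_L,A\rangle$ exists uniformly on bounded subsets of $\mathcal C$, and so is continuous and affine on $\mathcal C$. It follows that $U$ is the unique maximizer of $\ell(A)-\frac12\|A\|^2$ over $\mathcal C$.

Let $k$ be a smooth, even, compactly supported probability density, and for $A\in H$ put $A_k=\int k(y)A(y)\,dy$. Then
$$\langle\xi_L,A_k\rangle\to\Big\langle\int k\,dW,\ A\Big\rangle. \tag{5.10}$$
If $A\in\mathcal C$ then $A_k\in\mathcal C$, and $A_k\to A$ as $k$ concentrates at 0. The right side of (5.10) does not involve $K$, so $U$ depends on $\psi$ only through $\mathcal C$. For positive wavelets it therefore depends only on $r$.

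Next take $A=\sin(\int k\,dW)$. The process $A_k$ has a uniformly bounded $r$'th derivative, so $\epsilon A_k\in\mathcal C$ for small $\epsilon>0$. The right side of (5.10) is positive, because $E(\zeta\sin\zeta)>0$ for a nondegenerate centred normal $\zeta$. Thus $\ell(\epsilon A_k)-\frac12\|\epsilon A_k\|^2>0$ for small $\epsilon$, and so $U\neq0$.

*Step (iii). Positive wavelets of order one.* Let $G$ be the right derivative of the greatest convex minorant of $Y(x)=W(x)+x^2/2$. Let $R\ge0$ be $Y$ minus that minorant, and put $U^*(x)=G(x)-x$. Both $R$ and $U^*$ are stationary processes of the kind considered above, and
$$R\,dG=0,\qquad R(x)-R(0)=W(x)-\int_0^xU^* .$$
It is classical that $U^*(0)$ is distributed as $4^{1/3}\mathbb Z$ (Prakasa Rao 1969). In particular $U^*\in\mathcal C$. Since $R(0)\le-\min Y$, the supremum of $R$ over any bounded interval is square-integrable.

The process $R_L=K_L*R$ has derivative $\xi_L-K_L*U^*$. Let $G_L(x)=U_L(x)+x$, which is nondecreasing. Integrate by parts against $k$, noting that the term containing $k'$ has mean zero by stationarity. We obtain
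$$\begin{aligned}\langle\xi_L-K_L*U^*,\,U_L-U^*\rangle&=E\int kR_L\,(dG-dG_L)\\&\le E\Big\{\sup_{\mathrm{supp}\,k}|R_L-R|\int k\,(dG+dG_L)\Big\}.\end{aligned}$$
The supremum tends to zero in mean square. The last integral equals $2-\int k'(U^*+U_L)$, and is bounded in mean square. Since $K_L*U^*\to U^*$ in $H$, we get $\langle\xi_L-U^*,U_L-U^*\rangle\le o(1)$. Adding the projection inequality $\langle\xi_L-U_L,U^*-U_L\rangle\le0$ gives $\|U_L-U^*\|\to0$. ∎

### 5.4. Proof of Theorem 3

We apply Lemma 1 with $g$ equal to $f$ plus rescaled copies of $U_L$, and with $s$ built from approximate Lagrange multipliers for $U_L$.

*Step (i). Multipliers.* Let $\mathcal M$ consist of finite sums $m_p=\sum_j1_{S_j}(p)M_j$, where each $S_j$ is a compact subinterval of $(0,\infty)$ and each $M_j\in H$ is bounded and nonnegative. Put
$$T^*m=c_\psi^{-1}\int T_p^*m_p\,dp,\qquad J(m)=c_\psi^{-1}\int\kappa p^{-r-1/2}E m_p\,dp .$$
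The stationary process $(T^*m)(y)$ is the result of applying the integral operator $T^*$ of Section 2 to the field $m_p(x)$.

**LEMMA 2.** *For each $L\ge1$ and $\epsilon>0$ there is $m\in\mathcal M$ with*
$$\|\xi_L-U_L+T^*m\|\le\epsilon,\qquad \langle T^*m,U_L\rangle+J(m)\le\epsilon .$$

*Proof.* By (3.1), $A\in\mathcal C$ if and only if $\langle T^*m,A\rangle+J(m)\ge0$ for all $m\in\mathcal M$. Thus $\mathcal C$ is the polar of the convex set $\mathcal G=\{-T^*m:J(m)\le1\}$, which contains 0. By the bipolar theorem, the polar of $\mathcal C$ is the closure of $\mathcal G$.

Put $y=\xi_L-U_L$ and $\beta=\langle y,U_L\rangle=\max_{A\in\mathcal C}\langle y,A\rangle\ge0$. For $\epsilon'>0$, the point $y/(\beta+\epsilon')$ lies in the polar of $\mathcal C$. Hence some $m$ has $J(m)\le\beta+\epsilon'$ and $\|y+T^*m\|\le\epsilon'$. For this $m$, $\langle T^*m,U_L\rangle+J(m)\le\epsilon'(1+\|U_L\|)$. ∎

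Fix $\eta,\epsilon\in(0,1)$ and $L\ge1$, and take $m$ from Lemma 2. Below, $C$ depends on none of these and $C_\eta$ only on $\eta$. The $O$ and $o$ terms refer to $n\to\infty$ with all of them fixed.

*Step (ii). Blocks.* Divide each piece into equal open blocks, making $N$ blocks in all, with lengths of order $1/N$. Choose $N\to\infty$ so that
$$N\delta^2\log n=o(\rho), \tag{5.11}$$
taking $N\asymp n^{1/(4r+2)}$ in case (A). Note that (5.11) implies $N=o(n^{1/(2r+1)})$.

For a block $I$, let $f_I$ be the average of $f$, and put $a_I=\mu(I)/|I|$. Let $I(x)$ be the block containing $x$. By Lebesgue's differentiation theorem, for almost every $x$, with $I=I(x)$,
$$f_I\to f(x),\quad a_I\to f^{(r)}(x),\quad V_I/|I|\to|f^{(r)}(x)|,\quad |\mu-a_I\,dy|(I)/|I|\to0 .$$
Hence there is a positive sequence $\epsilon_n\to0$ such that the blocks violating
$$|\mu-a_I\,dy|(I)\le\epsilon_n|I| \tag{5.12}$$
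have total length $o(1)$. Call $I$ *regular* if (5.12) holds, $f_I\ge\eta$, and $\eta\le|a_I|\le1/\eta$.

Let $\Delta(\eta)$ be the integral of $|f^{(r)}|^\gamma$ over the complement of the set $\{f>\eta,\ \eta<|f^{(r)}|<1/\eta\}$. A derivative vanishes almost everywhere on a level set, so $f^{(r)}=0$ almost everywhere on $\{f=0\}$. Therefore $\Delta(\eta)\to0$ as $\eta\to0$. The functions $(V_{I(x)}/|I(x)|)^\gamma$ are bounded in $L^{1/\gamma}$, and hence uniformly integrable. Thus
$$\limsup_n\sum_{I\text{ not regular}}|I|^{1-\gamma}V_I^\gamma\le\Delta(\eta).$$

On blocks that are not regular take $g=f$, and use (5.6) if the block is coherent. Under (B) every block is coherent. Under (A), (C2) shows that an incoherent block has $\sup_I|f^{(r)}|\le C\omega(|I|)$. By (2.4) and (5.5), its cost is then at most
$$C|I|\{\delta^{2-\gamma}\omega(|I|)^\gamma+n^{-2}\}=o(|I|\rho),$$
because $\delta^{2-\gamma}=O\{\rho(\log n)^{r\gamma}\}$ and $\omega(|I|)=o\{(\log n)^{-r}\}$. Consequently
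$$\sum_{I\text{ not regular}}\mathrm{cost}(I)\le\{C\Delta(\eta)+o(1)\}\rho. \tag{5.13}$$

For a regular block put
$$e_I=\mathrm{sgn}\,a_I,\qquad\sigma_I=(f_I/n)^{1/2},\qquad h_I=(\sigma_I/|a_I|)^\gamma,\qquad P_I=L/h_I .$$
Uniformly over regular blocks, $h_I\asymp n^{-1/(2r+1)}=o(|I|)$. Also
$$\sigma_Ih_I^{-r-1/2}=|a_I|,\qquad \sigma_I^2/h_I=\rho\Lambda_I,\quad\text{where }\Lambda_I=f_I^{2r/(2r+1)}|a_I|^\gamma. \tag{5.14}$$

*Step (iii). Gaussian approximation.* Let $F$ and $F_n$ be the true and empirical distribution functions. By Komlós, Major and Tusnády (1975), the sample may be constructed together with a Brownian bridge $\mathbb B$ so that
$$E\sup|F_n-F-n^{-1/2}\mathbb B\circ F|^2=O(n^{-2}\log^2n).$$
After enlarging the probability space, we may write $\mathbb B\{F(x)\}=\int_0^xf^{1/2}dW_0-F(x)\int_0^1f^{1/2}dW_0$ for a two-sided Brownian motion $W_0$. We claim that, uniformly in $y$ and in $P\asymp n^{1/(2r+1)}$,
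$$E\Big\{K_P*Z(y)-n^{-1/2}\int K_P(y-x)f(x)^{1/2}dW_0(x)\Big\}^2=o(P/n). \tag{5.15}$$
If $K$ is replaced by a compactly supported $C^1$ function $k$, integration by parts bounds the left side by $O(P^2n^{-2}\log^2n+n^{-1})$. The replacement changes each term in braces by at most $(BP/n)^{1/2}\|K-k\|$ in root mean square. Since $\|K-k\|$ can be made arbitrarily small, (5.15) follows.

For $y\in I$, replacing $f(x)$ by $f_I$ in the stochastic integral produces an integrated mean square error of at most $C(P/n)\int_I|f-f_I|+C/n$. Summed over blocks, this is $o(\rho)$.

Let a superscript $I$ denote evaluation of a functional at the Brownian motion $e_Ih_I^{-1/2}W_0(h_I\,\cdot)$. We shall not need independence between blocks. We have shown that
$$\sum_{I\text{ regular}}E\int_I\big\{K_{P_I}*Z(y)-e_I\sigma_Ih_I^{-1/2}\xi^I_L(y/h_I)\big\}^2dy=o(\rho). \tag{5.16}$$
Define $u_I(y)=e_I\sigma_Ih_I^{-1/2}U_L^I(y/h_I)$. By (3.1) and (5.14),
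$$e_ITu_I(p,x)+|a_I|\kappa p^{-r-1/2}=\sigma_I\big\{TU_L^I(ph_I,x/h_I)+\kappa(ph_I)^{-r-1/2}\big\}\ge0. \tag{5.17}$$

*Step (iv). The comparison function.* On each regular block we construct $v_I$ such that $g=f+v_I$ satisfies (5.3) and, uniformly in $I$,
$$e_ITg\ge0\ \text{ on }D_I,\qquad E\int_I(v_I-u_I)^2=o(|I|\rho). \tag{5.18}$$

*Case (A).* Take $v_I=(1-\alpha_n)u_I$, where $\alpha_n=\|\theta\|_1\omega(\max|I|)/(\kappa\eta)\to0$. By (2.4), $e_ITf\ge(1-\alpha_n)|a_I|\kappa p^{-r-1/2}$ on $D_I$, so (5.17) gives (5.18). Since $ETu_I=0$, we have $E|Tg|=|Tf|$ on $D_I$, and (5.3) follows.

*Case (B).* Measure location in units of $h_I$ and height in units of $e_I\sigma_Ih_I^{-1/2}$. Then $u_I$ becomes $A=U_L^I$, with $A^{(r)}\ge-1$, and the $r$'th derivative of $f$ becomes a measure $\mu'\ge0$. By (5.12), the average variation of $\mu'-dy$ per unit length is $O(\epsilon_n)$.

Let $M\to\infty$ so slowly that $\epsilon_n^{1/2}M^r\to0$ and $Mh_I=o(|I|)$ uniformly. Fill the block, apart from a remainder of length $O(M)$, with disjoint half-open cells $Q$ of length $M$ whose closures lie in the block. Call $Q$ *good* if
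$$|\mu'-dy|(Q)\le\epsilon_n^{1/2}M\qquad\text{and}\qquad\int_QA^2\le M^{3/2}. \tag{5.19}$$
Outside good cells put $v_I=0$. On a good cell we make two modifications.

First we replace $\mu'$ by a nearly uniform measure. Let $\pi$ be the polynomial of degree less than $r$ for which the measure $1_Q\{(1+\pi)\,dy-\mu'\}$ annihilates all such polynomials. Let $w$ be the $r$-fold primitive of this measure, starting from the left. Then $w$ is supported in the closure of $Q$. Rescaling $Q$ to unit length shows that
$$|\pi|\le C\epsilon_n^{1/2}\ \text{ on }Q,\qquad |w|\le C\epsilon_n^{1/2}M^r=o(1).$$

Secondly we cut off $A$. If $G^{(r)}\ge0$ on $(-1,1)$, then $G,\dots,G^{(r-1)}$ are essentially bounded on $[-\frac12,\frac12]$ by $C\|G\|_{L^2(-1,1)}$. Indeed, testing against a smooth bump bounds the mass of $G^{(r)}$ on $[-\frac12,\frac12]$. There $G$ differs from the $r$-fold primitive of this measure by a polynomial of degree less than $r$, which is controlled by equivalence of norms.

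Apply this to $G(y)=A(x+y)+y^r/r!$. It shows that $|A^{(j)}|\le CM^{3/4}$ for $j<r$, almost everywhere at distance more than 1 from the ends of $Q$. Choose a smooth function $0\le\chi\le1$ on $Q$ which vanishes within distance 2 of the ends, equals 1 beyond distance $M^{7/8}$, and satisfies $|\chi^{(j)}|\le CM^{-7/8}$ for $1\le j\le r$. By Leibniz's rule,
$$(\chi A)^{(r)}\ge-1-CM^{-1/8}.$$

On $Q$ put $v_I=w+(1-\alpha_n)\chi A$, where $\alpha_n$ is a sufficiently large multiple of $\epsilon_n^{1/2}+M^{-1/8}$. Then, on $Q$,
$$g^{(r)}=1+\pi+(1-\alpha_n)(\chi A)^{(r)}\ge0 .$$
The change made to the $r$'th derivative is carried by $Q$ and has total mass zero. In the original units, $e_Ig^{(r)}$ is therefore a nonnegative measure on $I$ of mass $V_I$. Since $\theta\ge0$, (2.4) gives (5.3) and the first part of (5.18).

For the second part, note that the remainder, the cells failing the first condition in (5.19), and the regions where $\chi<1$ are contained in a nonrandom set of relative length $o(1)$. By stationarity this set contributes $o(1)$ per unit length. The cells failing the second condition contribute $E\{S\,1(S>M^{1/2})\}$ per unit length, where $S=M^{-1}\int_QA^2$. This tends to zero, because averages of identically distributed integrable variables are uniformly integrable. Everywhere else $v_I-A=w-\alpha_nA$, which tends to zero in mean square. This proves (5.18).

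*Step (v). The cost of regular blocks.* Drop the subscript $I$ from $e,\sigma,h$ and $P$. Put $\tilde m(p,x)=\sigma\,m^I_{ph}(x/h)$. This function is nonnegative, is uniformly $O(n^{-1/2})$, and vanishes unless $p\asymp1/h$. With $\tau=\tau_{1/h}1_{p>P}$, choose
$$d=e(\delta-\tau),\qquad t=\mathrm{clip}_\tau z-e\tilde m .$$
Then $\delta-2\tau-\tilde m\le es\le\delta$. Since $2\tau\le\delta$ and $n^{1/2}\delta\to\infty$, we have $|s|\le\delta$ for large $n$. Also
$$z-t=(z1_{p\le P}+e\tilde m)+1_{p>P}\,\mathrm{soft}_\tau z,$$
and by (5.18),
$$\delta|Tg|-s\,Tg\le\tilde m\,eTg+2\tau|Tg| .$$
By (5.4), the last terms in these two displays contribute at most $|I|\rho\{C_\eta L^{-1/4}+o(1)\}$ to the cost. We now treat the other terms.

On $I$, the function $T^*\{1_{D_I}(z1_{p\le P}+e\tilde m)\}$ differs from $K_P*Z+eT^*\tilde m$ only by $K*Z$ and by the contribution of wavelets whose supporting intervals contain an endpoint of $I$. These have expected squared norm $O(n^{-1}\log n)$, which sums over blocks to $o(\rho)$ by (5.11). A change of variables gives
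$$T^*\tilde m(y)=\sigma h^{-1/2}(T^*m)^I(y/h).$$
Thus, by (5.16) and (5.18), the function $T^*\{1_{D_I}(z1_{p\le P}+e\tilde m)\}-v_I$ equals
$$e\sigma h^{-1/2}(\xi_L+T^*m-U_L)^I(y/h)$$
on $I$, up to errors whose expected squared norms sum to $o(\rho)$. By Lemma 2, the displayed function has expected squared norm at most $|I|\rho\Lambda_I\epsilon^2$ on $I$.

Finally, on $D_I$,
$$eTg=\big(eTu_I+|a_I|\kappa p^{-r-1/2}\big)+e\big(Tf-a_I\kappa p^{-r-1/2}\big)+eT\{(v_I-u_I)1_I\}.$$
Multiply by $\tilde m$, integrate over $D_I$, and take expectations.

- The first integrand is nonnegative by (5.17), so we may extend its integral to all $p>0$ and $x\in I$. The result is $|I|\rho\Lambda_I\{\langle T^*m,U_L\rangle+J(m)\}\le|I|\rho\Lambda_I\epsilon$.
- By (2.4) and (5.12), the second term contributes $O(\epsilon_n|I|n^{-1/2}h^{r-1/2})=o(|I|\rho)$.
- Since $\int_{D_I}\tilde m^2d\nu=O(|I|\rho)$, the third term contributes $o(|I|\rho)$, by the Cauchy–Schwarz inequality and (5.18).

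Therefore
$$\sum_{I\text{ regular}}\mathrm{cost}(I)\le\{C_\eta(L^{-1/4}+\epsilon)+o(1)\}\rho. \tag{5.20}$$

*Step (vi). Completion.* The bound (5.7) did not use coherence. Applied to the fixed pieces, it gives $\|f-K_q*f\|^2=o(\rho)$. Combining Lemma 1 with (5.11), (5.13), (5.18) and (5.20), we obtain
$$\limsup_n\rho^{-1}E\Big\|\hat f-f-\sum_{I\text{ regular}}u_I1_I\Big\|^2\le C\Delta(\eta)+C_\eta(L^{-1/4}+\epsilon).$$

For $x$ in a regular block, $\rho^{-1/2}u_I(x)$ is distributed as $e_I\Lambda_I^{1/2}U_L$. By Step (ii) and dominated convergence,
$$\limsup_n\Big\|\sum_{I\text{ regular}}e_I\Lambda_I^{1/2}1_I-\mathrm{sgn}(f^{(r)})\Lambda^{1/2}\Big\|^2\le C\Delta(\eta).$$
Hence the upper limit of the integral in (3.4) is at most
$$C\Delta(\eta)+C_\eta\{L^{-1/4}+\epsilon+E(U_L-U)^2\}.$$
That integral does not depend on $\epsilon$, $L$ or $\eta$. Letting $\epsilon\to0$, then $L\to\infty$, and then $\eta\to0$ proves (3.4).

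The means of two random variables differ by at most their $d_2$ distance, and so do their root mean squares. The first fact and $EU=0$ give (3.3). The second shows that $\{\rho^{-1}E(\hat f-f)^2\}^{1/2}\to(\Gamma\Lambda)^{1/2}$ in $L^2$, which gives (3.2). ∎
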